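\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\newcommand{\CFB}{\mathcal{C}_{\textnormal{FB}}(R_{\textnormal{FB}})}
\newcommand{\CNo}{\mathcal{C}_{\textnormal{NoFB}}}
\newcommand{\CEnh}{\mathcal{C}_{\textnormal{Enh}}}
\newcommand{\RFB}{R_{\textnormal{FB}}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A Short Proof of the Wu--Wigger Feedback Theorem for Strictly Less-Noisy Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Wigger showed that on a strictly less-noisy discrete memoryless broadcast channel, feedback of any positive rate from the weaker receiver improves every no-feedback boundary point with positive rates that is interior to the capacity region of the enhanced channel. We prove this by concatenating three standard no-feedback codes and performing one modular addition. No compression, block-Markov coding, or new random-coding analysis is needed. We also recover their conclusion that the capacity region grows whenever it differs from the enhanced one, under the necessary condition that the weaker receiver has positive capacity.
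\end{abstract}

\section{Introduction}

We consider two-receiver discrete memoryless broadcast channels (DMBCs) with rate-limited feedback. Feedback cannot enlarge the capacity region of a physically degraded DMBC \cite{elgamal78}, but it can do so on other DMBCs \cite{dueck,shayevitz,venkat}. Wu and Wigger \cite[Theorem~3]{ww13} proved that any positive feedback rate is useful on a \emph{strictly less-noisy} DMBC, provided that the stronger receiver would profit from seeing the outputs of the weaker one. Theorem~\ref{thm:main} below gives the precise statement, including a nondegeneracy condition that is implicit in \cite{ww13}.

The proof in \cite{ww13} goes through a new inner bound. It combines block-Markov superposition coding, Wyner--Ziv compression, sliding-window decoding, queues that carry compression indices between time-sharing phases, and Fourier--Motzkin elimination. The journal version \cite{ww16} treats more channels. Its simplest scheme \cite[Section~V]{ww16} is still a block-Markov code with Wyner--Ziv compression, in which the weaker receiver decodes with knowledge of part of the message. Bracher and Wigger \cite{bracher} made the link to message side-information \cite{kramershamai} explicit. They used it, together with an enhanced channel and a coding theorem with side-information, to obtain feedback gains on semideterministic DMBCs.

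In this paper we reduce the theorem of Wu and Wigger to textbook results on channels that have neither feedback nor side-information. We run three codes, one after the other, and never look inside them. The first is designed as if Receiver~2 could see the outputs of Receiver~1. The second is designed as if the transmitter had an extra noiseless pipe to Receiver~1. Afterwards each receiver lacks one string, and the other receiver has it. The third code sends the sum of the two strings to both. This costs exactly the rate that the imaginary pipe has earned, so the gain of the first code comes for free.

Two ideas are taken from \cite{ww13}: spending a small fraction of the time at an operating point of the enhanced channel, and paying for it with the spare ability of the stronger receiver to decode the cloud center. Sending the sum of two overheard strings is the familiar network-coding step for packet erasure channels with feedback \cite{georgiadis,wang}, and the pipe resembles a conferencing link between decoders \cite{dabora}. Our contribution is to create such a pair of strings with unmodified no-feedback codes. We do not recover the inner bounds of \cite{ww13,ww16}, which the theorem turns out not to need.

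Our notation is as follows. Logarithms are to base $2$, $A^k$ denotes $(A_1,\ldots,A_k)$, and $\Z_q$ is the group of integers modulo $q$. Tuples are added componentwise. Boundary and interior in $\mathbb{R}^2$ are written $\textnormal{bd}(\cdot)$ and $\textnormal{int}(\cdot)$.

\section{Channel Model}\label{sec:model}

We use the model of \cite{ww13}. A DMBC has finite alphabets $\mathcal{X},\mathcal{Y}_1,\mathcal{Y}_2$ and law $P_{Y_1Y_2|X}$. A code of blocklength $N$ carries independent messages $M_1$ and $M_2$, uniform over finite sets $\mathcal{M}_1$ and $\mathcal{M}_2$. At time $t$, Receiver~1 returns over a noiseless link a symbol $V_t\in\mathcal{V}_t$ computed from $Y_{1,1},\ldots,Y_{1,t}$, where
\begin{equation}\label{eq:fb}
|\mathcal{V}_1|\cdots|\mathcal{V}_N|\leq 2^{N\RFB}.
\end{equation}
The input $X_t$ is a function of $(M_1,M_2,V^{t-1})$, and Receiver~$i$ guesses $M_i$ from $Y_i^N$. A pair $(R_1,R_2)$ is achievable if, with $|\mathcal{M}_i|=\lfloor 2^{NR_i}\rfloor$, the probability that either guess is wrong can be made to vanish as $N\to\infty$. The closure of the set of achievable pairs is $\CFB$. For $\RFB=0$ we write $\CNo$.

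It is convenient to absorb the closure into the codes. We say that a sequence of codes \emph{attains} a nonnegative pair $(R_1,R_2)$ if its error probability vanishes and
\[
\log|\mathcal{M}_i|\geq NR_i-o(N),\qquad i\in\{1,2\}.
\]
A pair is in the capacity region exactly when it is attained. For one direction, let the distance to an achievable pair vanish slowly with $N$. For the other, discard the least reliable message values, which does not increase the average error probability. In particular, lowering a coordinate to another nonnegative value keeps a pair in the region.

In the \emph{enhanced DMBC}, Receiver~1 observes $Y_1$ and Receiver~2 observes $(Y_1,Y_2)$. Its no-feedback capacity region is $\CEnh$. Clearly $\CNo$ is contained in both $\CEnh$ and $\CFB$. We also put $C_i:=\max_{P_X}I(X;Y_i)$.

Below, $U$ takes finitely many values and $(U,X,Y_1,Y_2)$ has a probability mass function (pmf) of the form $P_{UX}P_{Y_1Y_2|X}$.

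\begin{Definition}[\cite{km-noisy,ww13}]\label{def:ln}
A DMBC is \emph{less-noisy} if $I(U;Y_2)\geq I(U;Y_1)$ for every $P_{UX}$. It is \emph{strictly less-noisy} if, in addition, $I(U;Y_1)>0$ implies $I(U;Y_2)>I(U;Y_1)$.
\end{Definition}

We use two classical results, both about channels without feedback. The first is superposition coding \cite{cover,bergmans}. The form stated here is contained in the direct part of the theorem on degraded message sets \cite{km-dms}, \cite[Section~8.1]{egk}.

\begin{Fact}\label{fact:sup}
For every DMBC and every $P_{UX}$, each nonnegative pair with
\begin{subequations}
\begin{IEEEeqnarray}{rCl}
R_1&\leq&\min\{I(U;Y_1),\,I(U;Y_2)\}\\
R_2&\leq& I(X;Y_2|U)
\end{IEEEeqnarray}
\end{subequations}
is attained by deterministic no-feedback codes in which Receiver~1 decodes $M_1$ and Receiver~2 decodes \emph{both} messages.
\end{Fact}

\begin{Fact}[{\cite{km-noisy}, \cite[Section~5.6]{egk}}]\label{fact:ln}
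For a less-noisy DMBC, $\CNo$ consists of the nonnegative pairs with $R_1\leq I(U;Y_1)$ and $R_2\leq I(X;Y_2|U)$ for some $P_{UX}$.
\end{Fact}

\section{Main Results}\label{sec:results}

The first theorem says that a superposition-coding point with slack at Receiver~2 can be moved toward any point of $\CEnh$.

\begin{Theorem}\label{thm:move}
Consider any DMBC and let $\RFB>0$. Let $s=(s_1,s_2)\in\CEnh$, and let $r=(r_1,r_2)$ satisfy, for some $P_{UX}$,
\begin{subequations}\label{eq:r}
\begin{IEEEeqnarray}{rCl}
0<r_1&\leq& I(U;Y_1)\\
r_1&<& I(U;Y_2)\\
0\leq r_2&\leq& I(X;Y_2|U).
\end{IEEEeqnarray}
\end{subequations}
Then
\begin{equation}\label{eq:point}
\frac{2m\,r+s}{2m+1}\in\CFB
\end{equation}
for every integer $m$ with
\begin{equation}\label{eq:m}
m\cdot\min\{r_1,\ I(U;Y_2)-r_1,\ \RFB\}>\log|\mathcal{Y}_1|.
\end{equation}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:scheme}.
\end{proof}

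\begin{Theorem}[{Wu and Wigger \cite[Theorem~3]{ww13}}]\label{thm:main}
Consider a strictly less-noisy DMBC and let $\RFB>0$.
\begin{enumerate}
\item Every pair in $\textnormal{bd}(\CNo)\cap\textnormal{int}(\CEnh)$ with positive coordinates lies in $\textnormal{int}(\CFB)$.
\item If $C_1>0$ and $\CNo\neq\CEnh$, then $\CNo\subsetneq\CFB$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

\begin{Remark}\label{rem:degenerate}
The condition $C_1>0$ in Statement~2) is not written in \cite{ww13}, but it is necessary. Even with feedback,
\[
I(M_i;Y_i^N)\leq\sum_{t=1}^N I(X_t;Y_{i,t})\leq NC_i .
\]
Hence, by Fano's inequality, $C_1=0$ forces $\CFB=\CNo=\{0\}\times[0,C_2]$. The other hypotheses can nevertheless hold. Let $X$ be binary, let $Y_1$ be a fair bit independent of $X$, and let $Y_2=X\oplus Y_1$. This DMBC satisfies Definition~\ref{def:ln} trivially and has $\CNo=\{(0,0)\}$, whereas $(0,1)\in\CEnh$. Theorem~\ref{thm:main} thus covers every case in which the statement in \cite{ww13} holds.
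\end{Remark}

\begin{Example}
Let a binary input be erased independently at the two receivers, with probabilities $1>\delta_1>\delta_2>0$. Then $I(U;Y_i)=(1-\delta_i)I(U;X)$, so the DMBC is strictly less-noisy. By Fact~\ref{fact:ln}, $\CNo$ is the triangle spanned by the origin, $(1-\delta_1,0)$, and $(0,1-\delta_2)$. By time-sharing, $\CEnh$ contains the larger triangle in which the last corner is $(0,1-\delta_1\delta_2)$. Statement~1) therefore applies to every boundary point of $\CNo$ with positive coordinates.
\end{Example}

\section{Proof of Theorem \ref{thm:move}}\label{sec:scheme}

Put $q:=|\mathcal{Y}_1|$ and label the elements of $\mathcal{Y}_1$ by $\Z_q$. Fix $m$ as in \eqref{eq:m} and let $k$ be large. The scheme has three blocks, of lengths $k$, $mk$, and $mk$. Block~$b$ uses Code~$b$ below. Table~\ref{tab} gives an overview.

\begin{table}[t]
\caption{The three blocks. Message sizes are in units of $k$ bits.}
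\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|l}
Block & Length & To Rec.~1 & To Rec.~2 & Effect\\ \hline
1 & $k$ & $s_1$ & $s_2$ & Rec.~2 lacks $W^k$\\
2 & $mk$ & $mr_1+\log q$ & $mr_2$ & Rec.~1 lacks $A^k$\\
3 & $mk$ & $mr_1-\log q$ & $mr_2$ & both get $W^k+A^k$
\end{tabular}
\end{table}

\textit{1) The three codes}:
Code~1 is the length-$k$ member of a sequence of no-feedback codes that attains $s$ on the enhanced DMBC.

Code~2 is for an auxiliary DMBC, made of $m$ uses of the given channel and a noiseless $q$-ary pipe to Receiver~1. Its input is $X'=(X^m,A)$ with $A\in\Z_q$, and its outputs are
\[
Y_1'=(Y_1^m,A),\qquad Y_2'=Y_2^m .
\]
Let $(U_j,X_j)$, $j=1,\ldots,m$, be independent with pmf $P_{UX}$, let $A$ be uniform and independent of them, and put $U'=(U^m,A)$. By \eqref{eq:r} and \eqref{eq:m},
\begin{IEEEeqnarray*}{rCl}
I(U';Y_1')&=&mI(U;Y_1)+\log q\ \geq\ mr_1+\log q\\
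I(U';Y_2')&=&mI(U;Y_2)\ \geq\ mr_1+\log q\\
I(X';Y_2'|U')&=&mI(X;Y_2|U)\ \geq\ mr_2 .
\end{IEEEeqnarray*}
So by Fact~\ref{fact:sup}, the pair $(mr_1+\log q,\,mr_2)$ is attained on the auxiliary DMBC with Receiver~2 decoding both messages. Code~2 is the length-$k$ member of such a sequence. Each of its codewords consists of $mk$ channel inputs and $k$ pipe inputs.

Code~3 is the length-$mk$ member of a sequence that attains $r$ on the given DMBC, again with Receiver~2 decoding both messages. It exists by \eqref{eq:r} and Fact~\ref{fact:sup}. Label its first message set by $\Z_K$, and put $L:=\lfloor K/q^k\rfloor$. Since $mr_1>\log q$, we have $L\geq1$ for large $k$, and
\begin{equation}\label{eq:L}
\log L\geq k(mr_1-\log q)-o(k).
\end{equation}
Fix an injection $g:\Z_q^k\times\{1,\ldots,L\}\to\Z_K$.

Let $M_i=(M_{i,1},M_{i,2},M_{i,3})$. The part $M_{1,3}$ ranges over $\{1,\ldots,L\}$, and every other part $M_{i,b}$ ranges over the $i$-th message set of Code~$b$. For now, all terminals also share a shift $D$ that is uniform over $\Z_K$ and independent of the messages and the channel noise. We will fix its value in the analysis.

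\textit{2) Transmitter}:
In Block~1 it sends $(M_{1,1},M_{2,1})$ with Code~1. Receiver~1 feeds back its outputs $W^k\in\Z_q^k$ in this block without processing them. There is no other feedback.

In Block~2 the transmitter encodes $(M_{1,2},M_{2,2})$ with Code~2 and sends the $mk$ channel inputs. There is no real pipe, so it only stores the pipe inputs $A^k\in\Z_q^k$.

In Block~3 it computes
\[
S^k:=W^k+A^k\in\Z_q^k,\qquad J:=g(S^k,M_{1,3})+D\in\Z_K,
\]
and sends $(J,M_{2,3})$ with Code~3.

\textit{3) Receiver 1}:
It decodes $J$ from Block~3 and obtains $(S^k,M_{1,3})=g^{-1}(J-D)$. Knowing $W^k$, it computes $A^k=S^k-W^k$. It now holds its full output of the auxiliary DMBC, from which it decodes $M_{1,2}$. It decodes $M_{1,1}$ from $W^k$.

\textit{4) Receiver 2}:
It decodes $(J,M_{2,3})$ from Block~3 and obtains $S^k$ in the same way. It decodes $(M_{1,2},M_{2,2})$ from Block~2, which does not require the pipe, and re-encodes this pair to find $A^k$. It then computes $W^k=S^k-A^k$. It now holds its full output of the enhanced DMBC in Block~1, from which it decodes $M_{2,1}$.

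A receiver that cannot invert $g$ guesses arbitrarily.

\textit{5) Analysis}:
Let $\mathcal{E}_b$ be the event that a decoder of Code~$b$ errs when it is given the true outputs of the channel for which that code was designed. These include the true $W^k$ for $b=1$ and the true $A^k$ for $b=2$. Each code is fed a uniformly distributed pair of messages. For Code~3 this holds because $D$ is uniform and independent of $(S^k,M_{1,3},M_{2,3})$. As the channel is memoryless, $\Pr(\mathcal{E}_b)$ equals the error probability of Code~$b$.

If none of the three events occurs, every step in 3) and 4) returns the correct value. The error probability averaged over $D$ is thus at most
\begin{equation}\label{eq:union}
\Pr(\mathcal{E}_1)+\Pr(\mathcal{E}_2)+\Pr(\mathcal{E}_3),
\end{equation}
which vanishes as $k\to\infty$. Some fixed value of $D$ does at least as well as the average, and we use that value.

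The blocklength is $N=(2m+1)k$. The feedback takes $q^k$ values, and $q^k\leq 2^{mk\RFB}$ by \eqref{eq:m}, so \eqref{eq:fb} holds. Adding up the three blocks and using \eqref{eq:L}, the terms $\pm\log q$ cancel:
\[
\log|\mathcal{M}_i|\geq k(s_i+2mr_i)-o(k),\qquad i\in\{1,2\}.
\]
All other large blocklengths are reached by appending at most $2m$ unused symbols. Hence the pair in \eqref{eq:point} is attained.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $r\in\CNo$ with $r_1>0$, and take $P_{UX}$ from Fact~\ref{fact:ln}. Then $I(U;Y_1)\geq r_1>0$, so Definition~\ref{def:ln} gives $I(U;Y_2)>r_1$. Thus \eqref{eq:r} holds, and \eqref{eq:m} holds for large $m$. By Theorem~\ref{thm:move}, there is a $\gamma=1/(2m+1)\in(0,1)$ such that
\begin{equation}\label{eq:step}
r+\gamma(s-r)\in\CFB\quad\text{for all } s\in\CEnh .
\end{equation}

For Statement~1), let $r$ be the given pair. It belongs to $\CNo$ because this set is closed. Since $r\in\textnormal{int}(\CEnh)$, we may take $s=r+(\epsilon,\epsilon)$ for some $\epsilon>0$. By \eqref{eq:step}, $\CFB$ contains $r+(\gamma\epsilon,\gamma\epsilon)$ and therefore the rectangle $[0,r_1+\gamma\epsilon]\times[0,r_2+\gamma\epsilon]$. This rectangle is a neighborhood of $r$, because $r_1,r_2>0$.

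For Statement~2), pick $s\in\CEnh\setminus\CNo$. The segment from $(C_1,0)$ to $s$ starts in the closed set $\CNo$, so it has a last point $r$ in that set. Since $r\neq s$ and $C_1>0$, we have $r_1>0$. The pair in \eqref{eq:step} lies on the segment strictly beyond $r$. It therefore belongs to $\CFB$ but not to $\CNo$.\hfill$\square$

\section{Extension: Noisy Feedback}

As observed in \cite{ww13}, the feedback link need not be noiseless. Suppose that it is a discrete memoryless channel of capacity $\RFB>0$, with noise independent of the forward channel. It is used once per forward symbol, and Receiver~1 may code over it.

Our scheme produces $W^k$ in Block~1, and the transmitter does not need it until Block~3. Receiver~1 can thus send it during Block~2, at rate $(\log q)/m$. By \eqref{eq:m} this is below $\RFB$, so the channel coding theorem provides codes with vanishing maximal error probability. The transmitter uses its estimate in place of $W^k$. The index $J$ remains uniform, and \eqref{eq:union} acquires one more vanishing term. Theorems~\ref{thm:move} and~\ref{thm:main} hence hold for this link as well.

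\end{document}
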